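# Best Arm Identification with Post-Action Contexts of Unknown Support: From One Mediator to General Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best arm identification (BAI) when each action sets off a sequence of observed variables with unknown distributions. The model includes a single post-action context, chains of contexts, causal Bayesian networks, and finite-horizon MDPs with a list of candidate policies. Already for one context, the lower bound is a nonconvex program and the known stopping thresholds grow with the number of parameters. We show that both difficulties disappear when the learner does not assume that it knows every outcome that can occur. The exact characteristic time is then a convex program, and we attain it with an algorithm whose running time is polynomial in the data and the cost of inference. For Markov contexts, the algorithm competes simultaneously with every subset of the contexts, at that subset's optimal leading constant and with no dependence on the remaining contexts. When the supports are known, its asymptotic complexity exceeds the optimum by at most a multiple of the sum of inverse gaps, and equals the optimum on sufficiently hard instances.

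## 1 Introduction

In fixed-confidence BAI, a learner samples arms until it can name the best one with error probability at most $\delta$. Variables observed between the action and the reward can shorten this process, because different arms may share the mechanisms that produce them. Abouei et al. (2026) study the graph $X\to Z\to Y$ with $n$ arms, $k$ contexts and both conditional distributions unknown. They derive the characteristic time $T^*$ and attain it asymptotically with an optimization oracle.

Their work leaves two obstacles. First, the oracle must solve a nonconvex problem, and their convex relaxation is guaranteed in general only up to a factor that grows as the inverse squared gap. Second, their threshold exceeds $n(k-1)$. In their experiments with larger context spaces, an algorithm that ignores the context can stop earlier. Both obstacles grow when several variables separate the action from the reward.

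**Example.** A clinician is selected, prescribes a treatment, a biomarker responds, and an outcome follows. Treatments are numerous, and some may not yet have been seen. The biomarker may take only a few values. We would like one algorithm that benefits from whichever variables are useful and pays nothing for the others.

Our starting point is that the learner should allow for outcomes it has not seen. An alternative instance may then withhold probability from the observed outcomes and spend it on unseen ones. This turns the comparison of two arms into an upper bound on a polynomial with nonnegative coefficients. Such a constraint is convex in the log-probabilities, and the same positivity gives a deviation inequality that does not count parameters.

**Related Work.** Characteristic times and Track-and-Stop are due to Garivier and Kaufmann (2016). Shahverdikondori et al. (2025) treat one context with known distribution. The thresholds used for structured problems typically control all parameters at once (Jonsson et al., 2020; Kaufmann and Koolen, 2021). Causal bandits were formulated by Lattimore et al. (2016).

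Nonconvexity also arises in MDPs. Al Marjani and Proutiere (2021) use a relaxation. Ariu et al. (2025) test a single policy by combining projected gradient steps with a search over divergence budgets. Li et al. (2025) meet a related nonconvex problem in offline evaluation. Kone and Jamieson (2026) obtain asymptotic optimality over all policies of a tabular MDP by posterior sampling, whereas we need an explicit list of arms. Degenne and Serré (2026) attain optimal asymptotic rates in very general models with a non-explicit algorithm.

We borrow several tools. Geometric programming was applied to parametric MDPs by Cubuktepe et al. (2017). Adding one worst-case observation goes back to Gaffke (2005); see Ming et al. (2026) for related e-values. One step of our proof resembles the capacity inequalities of Gurvits (2008). Our sampling rule follows the game approach of Degenne et al. (2019), with the update of Cesa-Bianchi et al. (2007). We also use Doob's $h$-transform and the exchangeability of Markov transition counts (Diaconis and Freedman, 1980).

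**Contributions and Organization.**

- We show that, with unknown supports, the characteristic time $T^\circ$ of every acyclic model is a convex program (Section 2).
- We give an efficient algorithm that attains $T^\circ$, with a bound at every confidence level (Section 3).
- For Markov contexts, we prove this bound simultaneously for every subset of the contexts. It does not depend on the number of other contexts or on the depth of the chain (Section 3).
- For known supports and at most $D$ mechanisms per round, we prove $T^*\le T^\circ\le T^*+11(D+1)\sum_x1/\Delta_x$ and give a condition for $T^\circ=T^*$. In general, approximating $T^*$ within any factor is NP-hard (Section 4).

## 2 Notation and Problem Setup

There is a finite ordered set of *mechanisms*. Mechanism $r$ has a finite outcome set $O_r$ and an unknown distribution $\theta_r$. Pulling arm $x\in[n]$, where $n\ge2$, runs a known and possibly randomized protocol. The protocol queries between $1$ and $D$ mechanisms in increasing order, and each query may depend on earlier outcomes. A query to $r$ returns a fresh draw from $\theta_r$. The learner observes the trajectory $\omega$, which determines a reward $y(\omega)\in[0,1]$.

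Three cases are of particular interest.

- **Causal Bayesian networks.** The graph is known, a mechanism is a node together with a configuration of its parents, and arms are interventions.
- **Finite-horizon MDPs.** A mechanism is a step–state–action triple, and arms are policies.
- **Markov contexts.** The mechanisms are the arms, followed by the contexts. An outcome is either a later context, which is queried next, or a reward from a finite set $\mathcal Y\supseteq\{0,1\}$, which ends the round. The model of Abouei et al. (2026) with Bernoulli rewards has this form with $D=2$.

To model unknown supports, we let each mechanism have an extra outcome $\dagger$, which stands for anything outside $O_r$. After $\dagger$, the round ends with a reward from an unknown distribution on $[0,1]$ that may depend on the arm. An instance is *regular* if $\dagger$ has probability zero. Proposition 1(iii) shows that this device is unnecessary for Markov contexts.

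An algorithm is *$\delta$-correct* on a class of instances if, on each of them, it recommends a suboptimal arm with probability at most $\delta$. We measure its stopping time $\tau$ at a regular instance $\theta$ with a unique best arm $i^*$. Let $v_x$ be the mean reward of arm $x$. Set $\Delta_x=v_{i^*}-v_x$ for $x\ne i^*$, and $\Delta_{i^*}=\min_{x\ne i^*}\Delta_x$.

Let $A_{(r,z),x}$ be the probability that a round of arm $x$ queries $r$ and obtains $z$. We write $A_x$ for the column of arm $x$, and $m$ for the number of pairs $(r,z)$ that have positive probability under some arm. The sum of the entries of a vector or array $s$ is $|s|$.

For Markov contexts and a set $S$ of contexts, delete from each trajectory the contexts outside $S$. The resulting *trace* is again a Markov instance, with the same arm means. We mark its quantities with $S$. In particular, $m_S\le(n+|S|)(|S|+|\mathcal Y|)$.

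### 2.1 Lower Bounds

Let $\mathcal P$ be the set of arrays $\lambda$ whose rows $\lambda_r$ are distributions on $O_r\cup\{\dagger\}$. Define
$$
V_x^+(\lambda)=\sum_\omega \pi_x(\omega)\,y(\omega)\prod_{(r,z)\in\omega}\lambda_{rz},\qquad
V_x^-(\lambda)=\sum_\omega \pi_x(\omega)\,(1-y(\omega))\prod_{(r,z)\in\omega}\lambda_{rz}.
$$
The sums run over complete trajectories without $\dagger$, and $\pi_x(\omega)$ is the probability of the protocol's own random choices. Put
$$G_{ij}=V_i^++V_j^-.$$
On regular instances, $G_{ij}=1+v_i-v_j$. On every instance, $v_j\ge v_i$ implies $G_{ij}\le1$.

For a nonnegative array $N$ with row totals $N_r$, define
$$
K(N,\lambda)=\sum_{r,z}N_{rz}\ln\frac{N_{rz}}{N_r\lambda_{rz}},\qquad
\Phi_{ij}(N)=\min\{K(N,\lambda):\lambda\in\mathcal P,\ G_{ij}(\lambda)\le1\}.\tag{1}
$$
For $s\in\mathbb R_+^n$, the cost $K(As,\lambda)=\sum_xs_xK(A_x,\lambda)$ is the KL divergence accumulated by $s_x$ pulls of each arm $x$. Set
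$$
F^\circ(s)=\min_{j\ne i^*}\Phi_{i^*j}(As),\qquad T^\circ=\inf\{|s|:F^\circ(s)\ge1\}.
$$

**Proposition 1.** Let $\delta\le1/2$.

1. The program (1) is convex in the variables $\ln\lambda_{rz}$, and $F^\circ$ is concave.
2. Every algorithm that is $\delta$-correct on all instances satisfies $\mathbb E_\theta[\tau]\ge T^\circ\,\mathrm{kl}(\delta,1-\delta)$, where $\mathrm{kl}$ is the Bernoulli divergence.
3. For Markov contexts, the same bound holds if the algorithm is $\delta$-correct only on regular instances. Here it suffices that the model lets each arm reach the rewards $0$ and $1$ directly, or through contexts that $\theta$ never visits.

We refer to the three parts as (i)–(iii). By part (iii), $T^\circ$ is the lower bound for the graph $X\to Z\to Y$ when $k$ is unknown. Applied to a trace, part (iii) shows that $T_S^\circ$ is the lower bound for algorithms that observe only the contexts in $S$. The nonconvexity shown by Abouei et al. (2026) concerns a fixed $k$ and the original coordinates, so it does not conflict with part (i).

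## 3 Stopping Rule and Optimal Algorithm

The algorithm collects data in blocks. A block pulls each arm $x$ a predetermined number $t_x\ge1$ of times. Let $N_{rz}$ count the outcomes in the block, and let $C_{rx}$ count the queries to $r$ made by arm $x$. Let $N^+$ be $N$ with one extra $\dagger$ added to every queried mechanism. The algorithm has two versions.

| | Markov version | General version |
|---|---|---|
| Counts $\tilde N$ | $N$ | $N^+$ |
| Estimate $\hat A_{(r,z),x}$ | probability of $(r,z)$ under arm $x$ in the chain $\tilde\theta$ | $C_{rx}N^+_{rz}/(t_xN_r)$ |
| Charge $c$ | $3+2\ln(1+\lvert t\rvert)$ | $3+2\ln(1+D\lvert t\rvert)$ |

Here $\tilde\theta_r$ is the normalized row $\tilde N_r$. For an unqueried mechanism, $\tilde\theta_r$ is the point mass at $\dagger$ and the entries of $\hat A$ are zero. In both versions $\sum_xt_x\hat A_x=\tilde N$, and each nonzero row of $\hat A_x$ is proportional to $\tilde\theta_r$. Hence
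$$\sum_xt_xK(\hat A_x,\lambda)=K(\tilde N,\lambda).\tag{2}$$

**Stopping rule.** The next lemma justifies the charge $c$.

**Lemma 2.** Fix the block sizes $t$ and suppose that $v_j\ge v_i$. On every regular Markov instance,
$$\mathbb E\exp\Phi_{ij}(N)\le e^2(t_i+1)(t_j+1).$$
On every instance of the general model,
$$\mathbb E\exp\Phi_{ij}(N^+)\le e\,(3D|t|+1).$$

The first bound involves neither the number of contexts nor the depth. It has the same form as the bounds for bounded rewards without contexts (Agrawal et al., 2021).

**Sampling rule.** A plug-in estimate of the optimal allocation can be unreliable when most contexts are rarely seen. The algorithm therefore moves weight toward the arms that contributed most evidence per pull in the last block.

> **Algorithm 1.** Input: $\delta\in(0,1)$ and $\varepsilon\in(0,1/20]$.
>
> Set $R=\lceil n\ln n/\varepsilon^3\rceil$, $B_0=n/\varepsilon$, and $W_i=0$ for all $i$.
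>
> For each epoch $B=B_0,2B_0,4B_0,\dots$, reset $w$ to the uniform distribution and repeat the following block $R$ times.
>
> 1. Pull each arm $t_x=\lceil B(w_x+\varepsilon/n)\rceil$ times. Subtract $c$ from every $W_i$.
> 2. Look for an arm $\hat\imath$ with $G_{\hat\imath j}(\tilde\theta)>1$ for all $j\ne\hat\imath$. If there is none, end the block.
> 3. For each $j\ne\hat\imath$, solve the program $\Phi_{\hat\imath j}(\tilde N)$ to additive error $1$. Let $\lambda$ be the cheapest of the feasible points found, and let $\Lambda$ be its cost.
> 4. Add $\Lambda$ to $W_{\hat\imath}$. If $W_{\hat\imath}\ge\ln(n/\delta)$, stop and output $\hat\imath$.
> 5. Set $\rho_x=B\,K(\hat A_x,\lambda)/\Lambda$. Multiply each $w_x$ by $1+\varepsilon^2\rho_x/n$ and renormalize.

At most one arm qualifies in step 2, because $G_{ij}+G_{ji}\le2$. Also $\Lambda>0$, since a point of zero cost has $G_{\hat\imath j}(\lambda)\ge G_{\hat\imath j}(\tilde\theta)>1$.

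**Theorem 3.**

(i) The general version is $\delta$-correct on all instances and satisfies
$$
\mathbb E_\theta[\tau]\le(1+20\varepsilon)\,T^\circ\ln\frac1\delta+\tilde O\!\left(\frac{(1+T^\circ)\,m\,n^2}{\varepsilon^5}\right).
$$

(ii) The Markov version is $\delta$-correct on all regular Markov instances. For **every** set $S$ of contexts, it satisfies
$$
\mathbb E_\theta[\tau]\le(1+20\varepsilon)\,T_S^\circ\ln\frac1\delta+\tilde O\!\left(\frac{(1+T_S^\circ)\,m_S\,n^2}{\varepsilon^5}\right).
$$

The notation $\tilde O$ hides absolute constants and logarithms of the quantities displayed inside it. In (i) it also hides logarithms of $D$. It does not depend on $\delta$.

Taking $\varepsilon=(\ln(1/\delta))^{-1/6}$ for small $\delta$ gives $\limsup_{\delta\to0}\mathbb E_\theta[\tau]/\ln(1/\delta)\le T^\circ$, which matches Proposition 1.

In (ii), the algorithm is not told $S$. The full set of contexts gives asymptotic optimality. The empty set gives the optimal leading term of algorithms that ignore contexts, with a remainder that is independent of the context space. An intermediate set can discard an entire stage, or all the rare values of one context.

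## 4 Computation and Known Supports

### 4.1 Cost of a Block

A block solves at most $n-1$ convex programs, with one variable for each nonzero entry of $\tilde N$. The smoothing step of Lemma 7, with $\gamma$ halved, restricts all variables to a box of logarithmic side length at an additive cost of $1/2$. The ellipsoid method then runs in time polynomial in the size of the block's data and the cost of evaluating $V^\pm$ and their gradients.

For Markov contexts, and for Markov policies in an MDP, this evaluation is a backward recursion over the observed transitions. For a Bayesian network it is ordinary inference, which is polynomial for bounded treewidth.

### 4.2 The Price of Not Knowing the Supports

Suppose now that correctness is required only on regular instances with the given outcome sets. The characteristic time is then $T^*=\inf\{|s|:F^*(s)\ge1\}$, where
$$
F^*(s)=\min_{j\ne i^*}F_j^*(s),\qquad F_j^*(s)=\inf\{K(As,\lambda):\lambda\text{ regular},\ v_j(\lambda)>v_{i^*}(\lambda)\}.
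$$
For one context, this is the nonconvex problem of Abouei et al. (2026).

**Theorem 4.** For every $s\in\mathbb R^n_+$ and $j\ne i^*$,
$$
F_j^*(s)\ \ge\ \Phi_{i^*j}(As)\ \ge\ \min\left\{F_j^*(s),\ \frac{\Delta_j\min\{s_j,s_{i^*}\}}{11(D+1)}\right\}.
$$
Consequently, whenever $F^*(s)\ge1$,
$$
T^*\le T^\circ\le\sum_x\max\left\{s_x,\frac{11(D+1)}{\Delta_x}\right\}.
$$
In particular, $T^\circ\le T^*+11(D+1)\sum_x1/\Delta_x$.

Thus $T^\circ=T^*$ as soon as an optimal $s$ gives every arm at least $11(D+1)/\Delta_x$ pulls. This covers hard instances on which each arm needs of order $1/\Delta_x^2$ pulls. On those instances the convex program solves the nonconvex problem exactly.

**An illustration.** Take two arms and the chain $X\to Z_1\to Z_2\to Y$, where $Z_1$ has $k$ values and $Z_2,Y$ are binary. Suppose that $\Pr(Z_2=1\mid X)=\frac12\pm a$ and $\Pr(Y=1\mid Z_2)=\frac12\pm a$, with $a\le1/4$. The gap is $\Delta=4a^2$.

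Let $S$ consist of the two values of $Z_2$, so that $m_S=8$. A regular alternative for $X\to Z_2\to Y$ must reverse one of the two orderings. Pinsker's inequality therefore gives $F^*(1/\Delta,1/\Delta)\ge1$ for this trace, and Theorem 4 gives $T_S^\circ\le66/\Delta$.

For constant $\varepsilon$, Algorithm 1 thus uses $O(\ln(1/\delta)/\Delta)+\tilde O(1/\Delta)$ samples for every $k$. Ignoring the contexts requires $\Omega(\ln(1/\delta)/\Delta^2)$ samples.

### 4.3 Limitations with Known Supports

In the general model, an additive error in computing $T^*$ cannot be avoided efficiently.

**Proposition 5.** Deciding whether $T^*>0$ is NP-hard, even with $n=D=2$, binary outcomes and inverse-polynomial gaps. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $T^*$ within any multiplicative factor.

## 5 Conclusion

Allowing for unseen outcomes makes BAI with acyclic post-action structure a convex problem, with an efficient and asymptotically optimal algorithm. For Markov contexts, the algorithm pays only for the best subset of the contexts. Our results are limited to finite outcome sets, so they do not cover Gaussian rewards. We have not optimized the powers of $n$ and $1/\varepsilon$ in the remainder. Exact and efficient optimality for Markov chains with known supports, outside the regime of Theorem 4, is not settled here.

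---

# Supplementary Materials

Throughout, *scaling* $\lambda\in\mathcal P$ by $a\in(0,1]$ means multiplying its entries other than $\dagger$ by $a$ and giving the remaining mass to $\dagger$. Every trajectory contains a query, so scaling multiplies $G_{ij}$ by at most $a$. It increases $K(N,\lambda)$ by at most $\ln(1/a)$ times the total of the counts other than $\dagger$.

## A Lower Bound Derivation

**Proof of Proposition 1(i).** Since $G_{ij}$ is nondecreasing, entries of $\lambda$ outside the support of $N$ can be set to zero. The row constraints can be relaxed to $\sum_z\lambda_{rz}\le1$, because leftover mass can be given to $\dagger$.

In the variables $\ln\lambda_{rz}$, the objective is affine and each constraint bounds a positive combination of exponentials of linear forms. The program is therefore convex. Multiplying all variables by a small constant gives a strictly feasible point, so strong duality holds and optimal multipliers exist. The minimum is attained by compactness of $\mathcal P$ and lower semicontinuity of $K$. Finally, $F^\circ$ is an infimum of linear functions of $s$.

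**Proof of (ii).** Take $\lambda\in\mathcal P$ with $G_{i^*j}(\lambda)<1$. Let the reward after $\dagger$ be $1$ for arm $j$ and $0$ for the other arms. Then $v_j=1-V_j^->V_{i^*}^+=v_{i^*}$.

Assume that $\mathbb E_\theta[\tau]<\infty$, and let $s_x$ be the expected number of pulls of arm $x$ under $\theta$. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) gives $K(As,\lambda)\ge\mathrm{kl}(\delta,1-\delta)$. By scaling, this extends to $G_{i^*j}(\lambda)\le1$. Hence $F^\circ(s)\ge\mathrm{kl}(\delta,1-\delta)$, and homogeneity of $F^\circ$ gives the claim.

**Proof of (iii).** For Markov contexts, call $N$ a *flow* if it has no $\dagger$ counts and $N_z=\sum_rN_{rz}$ for every context $z$. Both $As$ and the counts of a block on a regular instance are flows.

Let $\lambda$ be any array that is positive on the support of a flow $N$ and zero elsewhere. Its rows need not be normalized. Let $h(z)$ be the total $\lambda$-weight of the paths from context $z$ to a reward, and put $h=1$ at rewards. Then $h>0$ on every context that $N$ visits. Define
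$$
\lambda'_{xz}=\lambda_{xz}h(z)\ \text{ for arms }x,\qquad \lambda'_{rz}=\lambda_{rz}h(z)/h(r)\ \text{ for visited contexts }r.
$$
The weights of complete trajectories are unchanged, and so are $V_x^\pm$. Flow conservation gives $K(N,\lambda')=K(N,\lambda)$. The context rows of $\lambda'$ sum to one, and row $x$ sums to $M_x=V_x^++V_x^-$. It follows that
$$
\Phi_{ij}(N)=\min\{K(N,\lambda):\lambda\ge0,\ M_x(\lambda)\le1\text{ for all }x,\ G_{ij}(\lambda)\le1\}.\tag{3}
$$

The transformation also shows that the alternative in (ii) can be chosen to lack mass only in the arm rows. Send the missing mass of arm $j$ to reward $1$, and that of the other arms to reward $0$, along the permitted routes. This gives a regular instance with $v_j>v_{i^*}$ and no larger cost. The proof of (ii) now applies. ∎

## B Stopping Rule

**Lemma 6.** Fix the block sizes. Let $G$ be a polynomial with nonnegative coefficients in the variables $\lambda_{rz}$, $z\ne\dagger$. Suppose that each monomial contains at most one variable from each mechanism, to the first power.

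(a) On regular instances, $\ \mathbb E\exp\inf_{\lambda\ge0}\{K(N,\lambda)+G(\lambda)\}\le e^{G(\theta)}$.

(b) On all instances, $\ \mathbb E\exp\min_{\lambda\in\mathcal P}\{K(N^+,\lambda)+G(\lambda)\}\le e^{G(\theta)}$.

**Proof.** Let $\mathcal F_r$ be generated by the protocols' own randomness and the outcomes of all queries to mechanisms up to $r$. Queries occur in increasing order, so the set of rounds that query $r$ is $\mathcal F_{r-1}$-measurable. Given $\mathcal F_{r-1}$, their outcomes $z_1,\dots,z_q$ are i.i.d. with law $\theta_r$.

We construct $\mathcal F_r$-measurable rows $\lambda_r$ in order. With the earlier rows already chosen and the later rows set to $\theta$, the polynomial is affine in row $r$. Its coefficients $g_z\ge0$ are $\mathcal F_{r-1}$-measurable, and $g_\dagger=0$. Put $\mu=g^\top\theta_r$, and let $K_r$ be the contribution of row $r$ to $K$. It suffices to choose $\lambda_r$ so that
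$$\mathbb E[\exp(K_r+g^\top\lambda_r)\mid\mathcal F_{r-1}]\le e^\mu.\tag{4}$$
Indeed, $\exp\{\sum_{r'\le r}K_{r'}+G(\lambda_1,\dots,\lambda_r,\theta_{r+1},\dots)\}$ is then a supermartingale that starts at $e^{G(\theta)}$, and its final value bounds the quantity in the lemma.

If $q=0$, set the entries of $\lambda_r$ other than $\dagger$ to zero, and (4) holds. Assume now that $q\ge1$, and write $X_l=g_{z_l}$.

*(a)* We may assume $g_z>0$, by adding $\xi\sum_{r,z}\lambda_{rz}$ to $G$ and letting $\xi\downarrow0$. Choose $\lambda_{rz}=N_{rz}/g_z$. Then
$$\exp(K_r+g^\top\lambda_r)=(e/q)^q\prod_lX_l.$$
Its conditional mean is $(e\mu/q)^q\le e^\mu$.

*(b)* Let $\nu\in(0,q+1]$ solve $1/\nu+\sum_l1/(\nu+X_l)=1$. Choose $\lambda_{rz}=N^+_{rz}/(\nu+g_z)$, which is a probability vector. With $P(u)=\prod_l(u+X_l)$, we have $g^\top\lambda_r=q+1-\nu$ and
$$
\exp(K_r+g^\top\lambda_r)=\nu P(\nu)e^{-\nu}\Big(\frac e{q+1}\Big)^{q+1}.
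$$
The weighted AM–GM inequality gives $u+X_l\ge(\nu+X_l)(u/\nu)^{\nu/(\nu+X_l)}$. These exponents sum to $\nu-1$, so
$$
\int_0^\infty P(u)e^{-u}\,du\ \ge\ \nu P(\nu)e^{-\nu}\cdot\Gamma(\nu)(e/\nu)^\nu.
$$
The function $\Gamma(\nu)(e/\nu)^\nu$ is decreasing, because $(\ln\Gamma)'(\nu)<\ln\nu$. Since $\nu\le q+1$, we obtain
$$\exp(K_r+g^\top\lambda_r)\le\frac1{q!}\int_0^\infty P(u)e^{-u}\,du.$$
The conditional mean of the right-hand side is
$$\frac1{q!}\int_0^\infty(u+\mu)^qe^{-u}\,du=\sum_{l\le q}\frac{\mu^l}{l!}\le e^\mu.\qquad∎$$

**Proof of Lemma 2.** Write $G=G_{ij}$, so that $G(\theta)\le1$.

*Markov contexts.* The dual function of (3) is
$$
\varphi(\eta,\nu)=\inf_{\lambda\ge0}\Big\{K(N,\lambda)+\eta(G(\lambda)-1)+\sum_x\nu_x(M_x(\lambda)-1)\Big\}.
$$
By Lemma 6(a), $\mathbb Ee^{\varphi(\eta,\nu)}\le1$ for all fixed $\eta,\nu\ge0$.

Program (3) is convex in the log variables and strictly feasible. Take optimal multipliers and a primal minimizer. Differentiate the Lagrangian with respect to a common factor on row $x$, and use complementary slackness. This gives
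$$
\nu_i=t_i-\eta V_i^+,\qquad\nu_j=t_j-\eta V_j^-,\qquad\nu_x=t_x\ \text{ for }x\ne i,j.
$$
Since $\eta G=\eta$, we also have $\eta=t_i+t_j-\nu_i-\nu_j$.

Let $\nu'$ be $\nu$ rounded up, and put $\eta'=t_i+t_j+2-\nu_i'-\nu_j'\ge\eta$. The function $\varphi(\eta,\nu)+\eta+|\nu|$ is nondecreasing in every multiplier, and $\eta+|\nu|$ has increased by exactly $2$. Hence $\Phi_{ij}(N)\le2+\varphi(\eta',\nu')$. The point $(\eta',\nu')$ lies in a fixed set of size $(t_i+1)(t_j+1)$. Summing over this set proves the bound.

*General model.* Now let $\varphi(\eta)=\min_{\lambda\in\mathcal P}\{K(N^+,\lambda)+\eta(G(\lambda)-1)\}$. Lemma 6(b) gives $\mathbb Ee^{\varphi(\eta)}\le1$ for fixed $\eta\ge0$.

Evaluating the Lagrangian at $\tilde\theta$ scaled by $1/4$ gives $\varphi(\eta)\le D|t|\ln4-\eta/2$. An optimal multiplier has $\varphi(\eta)=\Phi_{ij}(N^+)\ge0$, so $\eta\le3D|t|$. Rounding it up lowers $\varphi$ by at most $1$. Summing over $\eta\in\{0,\dots,3D|t|\}$ completes the proof. ∎

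## C Stability and Estimation

Square roots of arrays are taken entrywise.

**Lemma 7.** Let $N$ and $M$ be supported on a common set $E$ of at most $p$ pairs, possibly including $\dagger$ pairs. Suppose that $|N|,|M|\le U$, where $U\ge1$. Then
$$
\big|\sqrt{\Phi_{ij}(N)}-\sqrt{\Phi_{ij}(M)}\big|\le1+\sqrt{2+\ln(6p^2U)}\;\big\|\sqrt N-\sqrt M\big\|_2 .
$$

**Proof.** Let $\lambda$ be optimal for $N$, and put $\gamma=1/(4pU)$. In each row that meets $E$, mix $\lambda_r$ with weight $\gamma$ on the uniform distribution over that row's pairs in $E$. At most $p$ rows change, so $V_i^+$ and $V_j^-$ each change by at most $p\gamma$. Scaling by $1/(1+2p\gamma)$ gives a feasible point $\lambda'$ with
$$
K(N,\lambda')\le\Phi_{ij}(N)+U(2\gamma+2p\gamma)\le\Phi_{ij}(N)+1.
$$
Its entries on $E$ are at least $e^{-\beta}$, where $\beta=\ln(6p^2U)$.

For a positive array $Q$ on $E$, put $\ell_{rz}=\ln(Q_{rz}/(Q_r\lambda'_{rz}))\le\beta$. Then $\partial K(Q,\lambda')/\partial Q_{rz}=\ell_{rz}$. We use the inequality
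$$\ell^2\le(2+\beta)(\ell-1+e^{-\ell})\qquad(\ell\le\beta).$$
For $\ell\le0$, it follows from $e^{-\ell}\ge1-\ell+\ell^2/2$. For $\ell\ge0$, it follows from
$$(2+\ell)(\ell-1+e^{-\ell})-\ell^2=\ell-2+(2+\ell)e^{-\ell}\ge0.$$
Since $\sum_EQ_{rz}(e^{-\ell_{rz}}-1)\le0$, the gradient with respect to $\sqrt Q$ satisfies
$$
\|\nabla K\|_2^2=4\sum_EQ_{rz}\ell_{rz}^2\le4(2+\beta)K(Q,\lambda').
$$
Thus $\sqrt{K(Q,\lambda')}$ is $\sqrt{2+\beta}$-Lipschitz in $\sqrt Q$, and by continuity this extends to arrays with zero entries. This gives the required upper bound on $\sqrt{\Phi_{ij}(M)}$. Exchanging $N$ and $M$ gives the other direction. ∎

We now treat both versions together. In the general version, a prime on $A,\hat A,\Phi,F^\circ,T^\circ$ or $m$ has no effect. In the Markov version, we fix $S$, and a prime denotes the corresponding quantity for the trace on $S$. In particular, $\hat A'_x$ contains the pair probabilities of the trace of the empirical chain $\tilde\theta$.

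**Lemma 8.** Consider one block on a regular instance.

(a) If $\lambda\in\mathcal P$ and $G_{ij}(\lambda)\le1$, then $\sum_xs_xK(\hat A_x,\lambda)\ge\Phi'_{ij}(\hat A's)$ for all $s\ge0$.

(b) For every arm, $\mathbb E\|\sqrt{\hat A'_x}-\sqrt{A'_x}\|_2^2\le2m'/t_x$. All entries of $A'$ and $\hat A'$ are at most $1$, and together they are supported on at most $2m'$ pairs.

**Proof.** *(a)* In the general version, the left-hand side equals $K(\hat As,\lambda)$.

In the Markov version, the chain rule shows that $K(\hat A_x,\lambda)$ is the KL divergence between the trajectory laws of arm $x$ under $\tilde\theta$ and under $\lambda$. The trace of $\lambda$ is a Markov chain $\lambda^S$ with the same values of $V^\pm$. Data processing gives $K(\hat A_x,\lambda)\ge K(\hat A_x',\lambda^S)$. Summing with weights $s_x$ proves the claim.

*(b)* Fix a pair $(r,z)$ with $z\ne\dagger$. Let $J$ be the number of rounds of arm $x$ that contain this pair, counted in the trace for the Markov version. Then $J$ is binomial with mean $\mu=t_xA'_{(r,z),x}$. We claim that $t_x\hat A'_{(r,z),x}$ is a conditional expectation of $J$.

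In the general version, condition on $\mathcal F_{r-1}$ and the counts in row $r$. By exchangeability, the conditional mean of $J$ is $C_{rx}N_{rz}/N_r$, as claimed.

In the Markov version, condition on $N$, and list each mechanism's outcomes in the order of the rounds. Any reordering of these lists corresponds to exactly one data set with counts $N$. To see this, process the mechanisms in order and assign each list to the rounds that reach that mechanism; flow conservation makes the lengths match. All these data sets have probability $\prod\theta_{rz}^{N_{rz}}$. The lists are therefore independent and uniformly ordered.

The first round reads the first entry of each list it meets, and meets each list at most once. Its conditional law is thus that of its arm under $\tilde\theta$. Any round can be labelled first, so the claim follows by summing over the rounds of arm $x$.

Consequently, $u=t_x\hat A'_{(r,z),x}$ vanishes when $\mu=0$, and otherwise
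$$\mathbb E(\sqrt u-\sqrt\mu)^2\le\operatorname{Var}(u)/\mu\le\operatorname{Var}(J)/\mu\le1.$$
The general version also has at most $m$ nonzero $\dagger$ pairs. Each contributes $C_{rx}/N_r\le1$. Summing over the pairs and dividing by $t_x$ proves (b). ∎

## D Proof of Theorem 3

**$\delta$-correctness.** Let arm $i$ be suboptimal and arm $j$ optimal. In each block, $W_i$ increases by at most $\Phi_{ij}(\tilde N)+1-c$. The block sizes are determined by the past. By Lemma 2 and the choice of $c$, the process $e^{W_i}$ is a nonnegative supermartingale. Ville's inequality shows that it reaches $n/\delta$ with probability at most $\delta/n$. A union bound over $i$ proves correctness.

**One block.** Fix a probability vector $w^*$ with $(F^\circ)'(w^*)>0$, and put $T=1/(F^\circ)'(w^*)$. We prove the bound with this $T$ and then let $T\downarrow(T^\circ)'$.

Index the blocks by $b$. Let $\Lambda_b^*=\Lambda$ if $\hat\imath=i^*$ in block $b$, and let $\Lambda_b^*=0$ otherwise. Put $\rho=0$ in blocks that end at step 2. Define
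$$
\bar\rho_b=\sum_xw_x^*\rho_x,\qquad Y_b=\min_{j\ne i^*}\Phi'_{i^*j}(B\hat A'w^*).
$$
We claim that
$$Y_b\le\Lambda_b^*\,\bar\rho_b.\tag{5}$$
If $\hat\imath=i^*$, this is Lemma 8(a), applied to the point $\lambda$ of step 3 with $s=Bw^*$. Otherwise $G_{i^*j}(\tilde\theta)\le1$ for some $j\ne i^*$. Lemma 8(a) with $\lambda=\tilde\theta$ then gives $Y_b=0$.

Put $\alpha=\sqrt{B/T}$. Lemma 7, with $p=2m'$ and $U=2m'B$, gives $\sqrt{Y_b}\ge\alpha-\zeta_b$, where
$$
\zeta_b=1+\sqrt{2+\ln(48m'^3B)}\;\big\|\sqrt{B\hat A'w^*}-\sqrt{BA'w^*}\big\|_2 .
$$
The squared norm is jointly convex in the two arrays, and $t_x\ge\varepsilon B/n$. Lemma 8(b) therefore gives
$$\mathbb E[\zeta_b^2\mid\text{past}]=O\big((m'n/\varepsilon)\ln(m'B)\big).\tag{6}$$
By (5) and the AM–GM inequality, $\Lambda_b^*+\alpha^2\bar\rho_b\ge2\alpha\sqrt{Y_b}$. Since $2\alpha\zeta_b\le\varepsilon\alpha^2+\zeta_b^2/\varepsilon$, we obtain
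$$
\Lambda_b^*\ge(2-\varepsilon-\bar\rho_b)\frac BT-\frac{\zeta_b^2}\varepsilon.\tag{7}
$$

**One epoch.** By (2), $\sum_xt_x\rho_x\le B$. Hence $\sum_xw_x\rho_x\le1$ and $0\le\rho_x\le n/\varepsilon$.

Consider unnormalized weights that start at $1$. After $l$ blocks of an epoch, their sum is at most $n\exp(\varepsilon^2l/n)$. Since $\ln(1+u)\ge(1-\varepsilon)u$ on $[0,\varepsilon]$, the weight of arm $x$ is at least $\exp((1-\varepsilon)\varepsilon^2\sum_b\rho_{b,x}/n)$. Comparing the two bounds and averaging with $w^*$ gives
$$
\sum_b\bar\rho_b\le\frac{l+n\ln n/\varepsilon^2}{1-\varepsilon}\le(1+2\varepsilon)(l+\varepsilon R).
$$
By (7), these $l$ blocks satisfy
$$
\sum_b\Lambda_b^*\ge\frac BT\big((1-3\varepsilon)l-2\varepsilon R\big)-\frac1\varepsilon\sum_b\zeta_b^2 .
$$

**Expected stopping time.** Let $U_b$ be the sum of the parameters $B$ over the first $b$ blocks. Because $B$ doubles between epochs, the sum of $RB$ over the epochs started so far is at most $2U_b+RB_0$. Summing over the epochs gives
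$$
\sum_{b'\le b}\Lambda^*_{b'}\ge\frac{(1-7\varepsilon)U_b-2\varepsilon RB_0}T-\frac1\varepsilon\sum_{b'\le b}\zeta_{b'}^2.\tag{8}
$$

Let $\sigma$ be the minimum of the index of the stopping block and a fixed integer. After $\sigma-1$ blocks, $W_{i^*}<\ln(n/\delta)$. Also
$$U_\sigma\le U_{\sigma-1}+B_0+U_{\sigma-1}/R\le(1+\varepsilon)U_{\sigma-1}+B_0.$$
Combining these facts with (8) yields
$$
(1-8\varepsilon)U_\sigma\le T\ln\frac n\delta+2RB_0+T\sum_{b\le\sigma}\big(c_b+\zeta_b^2/\varepsilon\big).\tag{9}
$$

The event $\{b\le\sigma\}$ is determined before block $b$, and $\sigma\le R\log_2(2U_\sigma)$. By (6), the expectation of the last sum is at most
$$Q\,\mathbb E\ln^2(2D'm'U_\sigma),\qquad Q=O(Rm'n/\varepsilon^2),$$
where $D'=D$ in the general version and $D'=1$ in the Markov version.

For $u,a\ge1$ we have $\ln^2u\le2u/a+2\ln^2a$. Taking $a=\max\{1,4D'm'TQ/\varepsilon\}$ gives
$$TQ\ln^2(2D'm'U_\sigma)\le\varepsilon U_\sigma+2TQ\ln^2a.$$
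Taking expectations in (9), we conclude that
$$
(1-9\varepsilon)\,\mathbb E[U_\sigma]\le T\ln\frac1\delta+\tilde O\big((1+T)m'n^2/\varepsilon^5\big).
$$

Each block uses at most $(1+\varepsilon)B+n\le(1+2\varepsilon)B$ pulls. For $\varepsilon\le1/20$, we have $(1+2\varepsilon)/(1-9\varepsilon)\le1+20\varepsilon$. Removing the truncation of $\sigma$ by monotone convergence proves both bounds. ∎

## E Proofs for Known Supports

### E.1 Proof of Theorem 4

Write $i=i^*$, $G=G_{ij}$ and $\Phi=\Phi_{ij}(As)$. Every regular alternative is feasible in (1), so $\Phi\le F_j^*(s)$. For the lower bound, assume that $s_i,s_j>0$, and put
$$\eta_0=\frac{\min\{s_i,s_j\}}{e(D+1)}.$$
Let $p_x^\lambda(r)$ be the probability that arm $x$ queries $r$ under $\lambda$, and put $q_r=\sum_xs_xp_x^\theta(r)$. Then $(As)_{rz}=q_r\theta_{rz}$.

We may restrict attention to arrays with $\lambda_r$ supported on $\operatorname{supp}\theta_r\cup\{\dagger\}$. Mechanisms with $q_r=0$ are then unreachable by arms $i$ and $j$, and we set $\lambda_r=\theta_r$ there.

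**Small multipliers give regular minimizers.** Let $\lambda$ minimize $K(As,\cdot)+\eta G$, where $0\le\eta\le\eta_0$. Put $g_{rz}=\partial G(\lambda)/\partial\lambda_{rz}$, so that $0\le g_{rz}\le p_i^\lambda(r)+p_j^\lambda(r)$. For $q_r>0$, optimality in row $r$ gives a number $\nu_r\ge0$ such that, on the support of $\theta_r$,
$$
q_r\theta_{rz}=\lambda_{rz}(\nu_r+\eta g_{rz}),\qquad\nu_r\lambda_{r\dagger}=0.\tag{10}
$$
Summing over $z$ gives $q_r=\nu_r+\eta\sum_z\lambda_{rz}g_{rz}$.

We show by induction on $r$ that $\lambda_{r\dagger}=0$ and $\lambda_r\le(1+1/D)\theta_r$. If this holds for the earlier rows, then $p_x^\lambda(r)\le e\,p_x^\theta(r)$. Hence
$$\eta\big(p_i^\lambda(r)+p_j^\lambda(r)\big)\le\frac{q_r}{D+1}.\tag{11}$$
It follows that $\nu_r\ge q_rD/(D+1)>0$, and (10) gives both assertions for row $r$.

Now let $\lambda$ be a minimizer for $\eta=\eta_0$, and write $K=K(As,\lambda)$.

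**Case 1: $G(\lambda)<1$.** For $0<\xi<1-G(\lambda)$, consider (1) with the constraint $G\le1-\xi$. Let $\lambda^\xi$ be a minimizer and $\eta_\xi$ an optimal multiplier. Comparing the two Lagrangian minimizations gives
$$(\eta_\xi-\eta_0)\big(G(\lambda^\xi)-G(\lambda)\big)\le0.$$
If $\eta_\xi>\eta_0$, complementary slackness gives $G(\lambda^\xi)=1-\xi>G(\lambda)$, a contradiction. Thus $\eta_\xi\le\eta_0$, so $\lambda^\xi$ is regular and satisfies $v_j>v_i$. Scaling a minimizer of (1) by $1-\xi$ shows that
$$F_j^*(s)\le K(As,\lambda^\xi)\le\Phi-|As|\ln(1-\xi).$$
Letting $\xi\downarrow0$ gives $\Phi=F_j^*(s)$.

**Case 2: $G(\lambda)\ge1$.** Put $\ell_{rz}=\ln(\theta_{rz}/\lambda_{rz})$, and let $\ell(\omega)$ be the sum of these terms along $\omega$. Write $e^\ell-1=\ell+(e^\ell-1-\ell)$, where the second term is nonnegative. Since the rewards lie in $[0,1]$,
$$
G(\theta)-G(\lambda)\le\sum_{r,z}\lambda_{rz}g_{rz}\ell_{rz}+\sum_{x\in\{i,j\}}\mathbb E_x^\lambda\big[e^{\ell(\omega)}-1-\ell(\omega)\big].
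$$
By the chain rule, the second sum equals $\sum_r(p_i^\lambda(r)+p_j^\lambda(r))\,\mathrm{KL}(\lambda_r\|\theta_r)$. By (10), $\eta_0$ times the first sum equals $K+\sum_r\nu_r\mathrm{KL}(\lambda_r\|\theta_r)$. Using $\nu_r\le q_r$ and (11), we obtain
$$
\eta_0\big(G(\theta)-G(\lambda)\big)\le K+\frac32\sum_rq_r\,\mathrm{KL}(\lambda_r\|\theta_r)\le4K.
$$
The last step uses $\lambda\le2\theta$ and the inequality $u\ln u-u+1\le2(u-1-\ln u)$ on $(0,2]$, which follows by comparing second derivatives.

Since $G(\theta)=1+\Delta_j$ and $G(\lambda)\ge1$, weak duality gives
$$
\eta_0\Delta_j\le4\big(K+\eta_0(G(\lambda)-1)\big)\le4\Phi.
$$
As $4e<11$, the first assertion of the theorem follows.

Finally, suppose that $F^*(s)\ge1$, and put $s'_x=\max\{s_x,11(D+1)/\Delta_x\}$. Both terms in the minimum are at least $1$ at $s'$. Hence $F^\circ(s')\ge1$ and $T^\circ\le|s'|$. The inequality $T^*\le T^\circ$ follows from $F^\circ\le F^*$. ∎

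### E.2 Proof of Proposition 5

We reduce from MAX-CUT. Take a graph with $h$ edges and an integer target $\kappa$ with $\lceil h/2\rceil<\kappa\le h$; other targets are trivial. Give each vertex a binary mechanism, and let $\theta$ make all of them fair coins.

Arm 1 queries one mechanism and pays the constant $(\kappa-\frac12)/h$. Arm 2 chooses a uniformly random edge, queries its two endpoints, and pays $1$ if their outcomes differ and $0$ otherwise. Under $\theta$, arm 1 is best, with gap at least $1/(2h)$.

The mean of arm 2 is affine in each mechanism. Its maximum over regular instances is therefore the maximum cut size divided by $h$. If no cut has size at least $\kappa$, there is no regular alternative and $T^*=0$. Otherwise, a small perturbation of such a cut is an alternative with finite cost, so $T^*>0$. ∎
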